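# A Fourth-Root Composition Theorem for Differential Privacy under the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let privacy be measured by a norm on $\mathbb R^n$, and let an analyst adaptively choose $k$ mechanisms, each $\varepsilon_0$-differentially private per unit of distance. Advanced composition charges $\varepsilon\approx\varepsilon_0\sqrt{kL}$ for them, where $L=\ln(2/\delta)$. We show that under the Euclidean norm, in every dimension, the charge can be lowered to $O(\varepsilon_0k^{1/4}L^{3/4})$, provided that the conditional distribution of each answer may be off by a constant factor. Here $\varepsilon\le1$ and $k\ge L$. For large $n$ and $k$, and $\delta\le\varepsilon^2/1000$, the bound is optimal up to a constant.

For norms composed of $\ell_p$-norms with $r\le p\le r/(r-1)$, where $1<r\le2$, we obtain the exponent $1/(2r)$ in place of $1/4$. It is optimal for $\ell_r$. We also answer $Q$ adaptive Euclidean Lipschitz queries with error $n^{1/4}$, for fixed $\varepsilon,\delta$ and up to factors logarithmic in $n$ and $Q$. The mechanisms are not claimed to be computationally efficient in general.

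## 1 Introduction

Laud, Pankova and Pettai [13] let the owner of a database state a privacy requirement by choosing a norm. They calibrate the noise for a nonlinear query to its *derivative sensitivity*, the dual norm of its gradient. This handles one query at a time. A database receives many queries, and its usefulness depends on how many of them a fixed privacy budget can support.

The standard answer is advanced composition [7]: the privacy loss of $k$ mechanisms grows like $\sqrt k$. This is optimal when the mechanisms are run independently and exactly as specified [11]. The argument ignores the norm. One can use the norm by perturbing the database once and answering all queries on the perturbed copy. For nonlinear queries, however, this can cause an error of order $\sqrt n$, where $n$ is the number of sensitive entries.

We show that under the Euclidean norm both square roots can be replaced by fourth roots. The curator keeps a secret copy of the database. After each answer, the copy takes a small step along the gradient of the log-likelihood of that answer. These steps have mean zero, so the copy drifts slowly. Now consider two neighbouring databases that produce the same answers. Whenever a mechanism is able to tell their copies apart, the steps pull the copies together. The total information released about the pair is therefore bounded by their initial squared distance, up to a curvature term. That term stays small for about $\varepsilon_0^{-4}$ rounds.

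The resulting composition theorem (Sec. 4) applies to all purely private mechanisms, with arbitrary outputs. It also covers the composite norms of [13] whose exponents stay away from $1$ and $\infty$. In Sec. 5 we apply it to queries, including discontinuous SQL queries. In Sec. 6 we prove lower bounds, which show that the choice of norm determines the exponent of composition.

## 2 Related Work

Privacy with respect to a metric was studied by Chatzikokolakis et al. [4]. Derivative sensitivity [13] is a continuous form of the smooth sensitivity of Nissim et al. [17]. Liang and Yi [14] obtain square-root composition for metric privacy. The best earlier bounds that we know for general Euclidean Lipschitz queries are the $\sqrt k$ and $\sqrt n$ described above.

For *linear* queries, correlated noise is known to beat composition [10, 15], and Nikolov and Tang [16] treat adaptively chosen linear queries. Theorem 4 shows that nonlinear queries need polynomially growing error even under the Euclidean norm. The median mechanism [20] and private multiplicative weights [9, 22] reduce many queries to few updates, and then pay for the updates by composition. Theorem 3 combines the median mechanism with our cheaper composition. Its threshold test is the sparse vector technique with Gumbel noise, as in [3].

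Several ingredients are borrowed. Lemma 1 is the regularization of Lasry and Lions [12]. Lemma 2 is a concrete instance of Pisier's theory of $\theta$-Hilbertian spaces [19]. Our potential function is the usual one for online gradient descent [2]. Protection by a hidden, evolving state also occurs in privacy amplification by iteration [8], where the intermediate results are withheld. The disturbance of a state by an answer recalls gentle measurement [1]. The lower bound combines reconstruction attacks [5, 6] with group privacy at distance about $L/\varepsilon$, an idea used by Steinke and Ullman [21].

## 3 Preliminaries

Throughout, $X=(\mathbb R^n,\|\cdot\|)$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $L=\ln(2/\delta)>1$. Constants in $O(\cdot)$ are absolute.

### 3.1 Differential privacy and wrappers

**Definition 1 (privacy).** A mechanism $M$ on $X$ is *$\varepsilon_0$-private* if
$$\Pr[M(x)\in U]\le e^{\varepsilon_0\|x-x'\|}\Pr[M(x')\in U]$$
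for all $x,x'$ and all measurable $U$. An interactive mechanism is *$(\varepsilon,\delta)$-DP* if, for every analyst and all $\|x-x'\|\le1$, its transcript $T$ satisfies
$$\Pr[T(x)\in U]\le e^{\varepsilon}\Pr[T(x')\in U]+\delta .$$

By conditioning on the analyst's coins, we may assume that the analyst is deterministic.

An $\varepsilon_0$-private mechanism has densities $p(o\mid x)$ with respect to $M(0)$ such that each function $\ln p(o\mid\cdot)$ is $\varepsilon_0$-Lipschitz. To obtain them, choose densities for a countable dense set of inputs, discard a null set, and extend by continuity.

**Definition 2 (faithful wrapper).** A *wrapper* holds $x\in X$. In round $t=1,\dots,k$ it receives a mechanism $M_t$, which may depend on the earlier answers, and returns an answer $o_t$. It is *$\alpha$-faithful* if, for every input, history and event $U$,
$$e^{-\alpha}\Pr[M_t(x)\in U]\ \le\ \Pr[o_t\in U\mid o_1,\dots,o_{t-1}]\ \le\ e^{\alpha}\Pr[M_t(x)\in U].$$

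Thus the failure probability and the expected error of each $M_t$ on the true database grow by a factor of at most $e^\alpha$. The condition concerns each answer given the past. The joint distribution of the answers may be far from that of independent runs.

### 3.2 Composite norms

A *composite norm* [13] is a norm built from the terms $|x_i|$ by positive scalings and nested $\ell_p$-norms. Variables may repeat.

**Definition 3 (regular norm).** For $1<r\le2$, a composite norm is *$r$-regular* if all its exponents lie in $[r,r/(r-1)]$.

The Euclidean norm is $2$-regular. There is no restriction on depth or size.

### 3.3 Some facts from probability

We write $\|P-P'\|_1$ for twice the total variation distance.

**Fact 1.** Let $P'$ have density proportional to $e^{D}$ with respect to $P$, where $D$ is bounded. Put
$$J=\mathbb E_{P'}D-\mathbb E_PD=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P).$$
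Then $\|P-P'\|_1^2\le J$ and $\|P-P'\|_1\le\sup|D|$.

The first inequality is Pinsker's. The second follows from it, since $J\le\sup|D|\cdot\|P-P'\|_1$.

**Fact 2.** Let $(Z_t)_{t\le k}$ be a martingale with $Z_0=0$.

1. (Azuma–Hoeffding.) If $Z_t$ is real and its $t$-th increment lies, given the past, in an interval of length $c_t$, then $\Pr[\max_tZ_t\ge u]\le\exp(-2u^2/\sum c_t^2)$.
2. (Pinelis [18].) If $Z_t$ takes values in a Hilbert space and its increments have norm at most $c$, then $\Pr[\max_t|Z_t|\ge u]\le2\exp(-u^2/(2kc^2))$.

## 4 Composition by Feedback

### 4.1 The composition theorem

**Theorem 1.** Let $X$ have an $r$-regular norm, let $0<\alpha\le1$, and let $\alpha^2k\ge L$. Put
$$S=\frac{(\alpha^2k)^{1/4}L^{3/4}}{\varepsilon},\qquad \varepsilon_0=\frac{\alpha}{2\,(50S)^{2/r}}. \tag{1}$$
There is an $\alpha$-faithful, $(\varepsilon,\delta)$-DP wrapper for $k$ adaptively chosen $\varepsilon_0$-private mechanisms.

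For the Euclidean norm, (1) reads
$$\varepsilon=100\,\varepsilon_0\,k^{1/4}L^{3/4}/\sqrt\alpha .$$
At $\alpha^2k=L$ this has the same order as advanced composition. The hypothesis thus excludes only the range where the formula gives no gain.

### 4.2 Smoothing and splitting

Let $Y$ be a finite-dimensional normed space. Let $H$ be a finite-dimensional Hilbert space with norm $|\cdot|$, and let $A:H\to Y$ be linear with $\|Ah\|\le|h|$.

We say that $g:Y\to\mathbb R$ has *curvature at most $K$* if, for every $y$, the function $h\mapsto g(y+Ah)$ has a $K$-Lipschitz gradient. We denote this gradient at $h=0$ by $\nabla g(y)\in H$. The next two lemmas are proved in App. A.

**Lemma 1.** Let $\varphi:Y\to\mathbb R$ be $a$-Lipschitz and let $K>0$. There is an $a$-Lipschitz function $g$ of curvature at most $K$ with $\varphi-a^2/K\le g\le\varphi$. The construction preserves measurability in a parameter.

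**Lemma 2.** Let $X$ have an $r$-regular norm, let $\theta=2/r-1$, and let $0<\lambda\le1$. There are $Y,H,A$ as above, with $X$ an isometric subspace of $Y$, such that every $u\in X$ with $\|u\|\le1$ can be written as
$$u=Ah+w,\qquad |h|\le\lambda^{-\theta},\qquad\|w\|\le2\lambda^{1-\theta}.$$

In the Euclidean case one may take $Y=H=X$, $A=\mathrm{id}$ and $w=0$ everywhere below.

### 4.3 The feedback procedure

Assume the hypotheses of Theorem 1, and put
$$B=2(50S)^{\theta},\qquad K=\frac{2\varepsilon_0^2}{\alpha},\qquad R=\frac{\alpha}{4\varepsilon_0},\qquad\eta=\frac{12LB^2}{\varepsilon^2}.$$
Then $50\varepsilon_0BS=\alpha$ and $S\ge L/\varepsilon$. Writing $\kappa=\eta K$, we obtain
$$\kappa\le\frac1{100\sqrt{kL}},\qquad\varepsilon_0B\le\frac{\alpha\varepsilon}{50L},\qquad R\ge12B. \tag{2}$$
Fix $Y,H,A$ from Lemma 2 with $\lambda=1/(50S)$. Every $u$ in the unit ball of $X$ is then $Ah+w$ with
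$$|h|\le B/2,\qquad\|w\|\le\varepsilon_0B^2/\alpha\le B,\qquad\varepsilon_0\|w\|\le KB^2/2. \tag{3}$$

**Definition 4 (admissible family).** An *admissible family* consists of a measure $\nu$ on a set of outputs and functions $g_o:Y\to\mathbb R$, measurable in $o$, with $0<\int e^{g_o(0)}\,d\nu<\infty$. Each $g_o$ must be $\varepsilon_0$-Lipschitz and have curvature at most $K$. We let $P_y$ be the distribution with $\nu$-density proportional to $e^{g_o(y)}$. The *score* is
$$s_o(y)=\nabla g_o(y)-\mathbb E_{\tilde o\sim P_y}\nabla g_{\tilde o}(y).$$

The *feedback procedure* holds $x$ and a secret vector $z_t\in H$, with $z_0=0$. In round $t$ it receives an admissible family and acts as follows.

- If $|z_{t-1}|\le R$, it sets $y=x+Az_{t-1}$, releases $o_t\sim P_y$, and sets $z_t=z_{t-1}+\eta\,s_{o_t}(y)$.
- Otherwise it releases $o_t\sim P_x$ and sets $z_t=z_{t-1}$.

**Theorem 2.** With these parameters, the feedback procedure is $(\varepsilon,\delta)$-DP for $k$ adaptively chosen admissible families.

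*Proof.* Fix $\|x'-x\|\le1$ and write $x'-x=Ah+w$ as in (3). The state is a deterministic function of the input and the transcript. Draw the transcript using input $x$. Let $z_t$ and $z_t'$ be the states that *this same transcript* determines for $x$ and for $x'$, and put
$$d_t=h+z'_t-z_t.$$

Call round $t$ *good* if $|z_i|\le R/2$ and $|d_i|\le B$ for all $i<t$. This depends only on the first $t-1$ answers. In a good round $|z'_{t-1}|\le R/2+3B/2\le R$, so both runs use the first branch.

*One good round.* We drop the time index. The two evaluation points satisfy $y'=y+Ad+w$. Put $P=P_y$, $P'=P_{y'}$ and $D_o=g_o(y')-g_o(y)$, and let $J$ be as in Fact 1. By (3) and Fact 1,
$$|D_o|\le2\varepsilon_0B,\qquad\|P-P'\|_1\le2\varepsilon_0B. \tag{4}$$

Consider $F(v)=g_o(y+w+Av)-g_o(y+Av)$. It satisfies $|F|\le KB^2/2$ and has a $2K$-Lipschitz gradient. Taylor's formula at $\pm Be$, for a unit vector $e$, gives
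$$2B\,|\langle\nabla F(0),e\rangle|\le KB^2+2KB^2 .$$
So the shift by $w$ changes $\nabla g_o$ by at most $3KB/2$. The shift by $Ad$ changes it by at most $KB$. Hence $|\nabla g_o(y')-\nabla g_o(y)|\le5KB/2$. Using (4) and $|\nabla g_o|\le\varepsilon_0$, we get
$$|s_o(y')-s_o(y)|\le5KB+\varepsilon_0\|P-P'\|_1\le6KB. \tag{5}$$

Taylor's formula also gives $\langle d,\nabla g_o(y')\rangle=D_o+\rho_o$, where
$$|\rho_o|\le K|d|^2/2+\varepsilon_0\|w\|\le KB^2 .$$
Since $\mathbb E_Ps_o(y)=0$, Fact 1 yields
$$\begin{aligned}\mathbb E_P\langle d,\,s_o(y')-s_o(y)\rangle&=(\mathbb E_P-\mathbb E_{P'})(D+\rho)\\&\le-J+KB^2\sqrt J\ \le\ -\frac J2+\frac{K^2B^4}2 .\end{aligned}\tag{6}$$

*The potential.* In a good round $d_t=d_{t-1}+\eta\,(s_{o_t}(y')-s_{o_t}(y))$. Let $\xi_t$ be $2\langle d_{t-1},d_t-d_{t-1}\rangle$ minus its conditional mean. In all other rounds put $\xi_t=0$.

We have $\eta K^2B^4=\kappa^2B^2\varepsilon^2/(12L)\le\kappa^2B^2$. Expanding $|d_t|^2$ and using (5) and (6), we find that in a good round
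$$|d_t|^2+\eta J_t\le|d_{t-1}|^2+\xi_t+37\kappa^2B^2. \tag{7}$$

By (5), the martingale difference $\xi_t$ lies in an interval of length $24\kappa B^2$. The state $z_t$ is also a martingale, with increments of norm at most $2\eta\varepsilon_0=4\kappa R$. By Fact 2 and (2),
$$\Pr\Big[\max_t\sum_{i\le t}\xi_i\ge\frac{B^2}4\Big]\le e^{-1/(4608\kappa^2k)}\le e^{-2L},$$
$$\Pr\Big[\max_t|z_t|\ge\frac R2\Big]\le2e^{-1/(128\kappa^2k)}\le2e^{-78L}.$$
These two probabilities sum to at most $e^{-L}$.

Suppose that neither event occurs. Round $1$ is good. If rounds $1,\dots,t$ are good, then summing (7) gives
$$|d_t|^2+\eta\sum_{i\le t}J_i\le\frac{B^2}4+\frac{B^2}4+37\kappa^2kB^2\le B^2,$$
so round $t+1$ is good as well. Hence all rounds are good, and
$$\sum_{t\le k}J_t\le\frac{B^2}{\eta}=\frac{\varepsilon^2}{12L}. \tag{8}$$

*The privacy loss.* In a good round let $\Delta_t=\ln\frac{dP'}{dP}(o_t)$. In other rounds put $\Delta_t=J_t=0$. Let $\mu=2L/\varepsilon\ge1$. By (2) and (4), $\mu|\Delta_t|\le4\mu\varepsilon_0B\le1$.

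Given the past, we have $\mathbb E[-\Delta_t]\le J_t$ and $J_t=\mathbb E[\Delta_t(e^{\Delta_t}-1)]\ge\mathbb E[\Delta_t^2]/2$. Since $e^v\le1+v+v^2$ for $|v|\le1$, it follows that, given the past,
$$\mathbb E\,e^{-\mu\Delta_t}\le1+\mu J_t+2\mu^2J_t\le e^{3\mu^2J_t}.$$
So $\exp\sum_{i\le t}(-\mu\Delta_i-3\mu^2J_i)$ is a supermartingale. By Markov's inequality, except with probability $e^{-L}$,
$$-\sum_t\Delta_t\le3\mu\sum_tJ_t+\frac L\mu .$$

By (8), the right side is at most $\varepsilon$. When all rounds are good, the left side is the log-likelihood ratio of the transcript under $x$ against $x'$. This ratio therefore exceeds $\varepsilon$ with probability at most $2e^{-L}=\delta$, which implies $(\varepsilon,\delta)$-DP. ∎

### 4.4 Proof of Theorem 1

Given $M_t$, extend each $\varphi_o=\ln p(o\mid\cdot)$ from $X$ to $Y$ by McShane's formula
$$\varphi_o(y)=\inf_{\tilde x\in X}\big(\varphi_o(\tilde x)+\varepsilon_0\|y-\tilde x\|\big).$$
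Lemma 1 turns these functions into an admissible family with $\varphi_o-\alpha/2\le g_o\le\varphi_o$. The family does not depend on the input. We pass it to the feedback procedure, and Theorem 2 gives privacy.

In both branches the answer is drawn from some $P_y$ with $\|y-x\|\le R$. Since $\varepsilon_0R=\alpha/4$,
$$g_o(y)-\ln p(o\mid x)\in[-3\alpha/4,\ \alpha/4]\qquad\text{for all }o.$$
The logarithm of the normalizing constant of $P_y$ lies in the same interval. So the ratio of the two densities lies in $[e^{-\alpha},e^\alpha]$. ∎

## 5 Application to SQL Queries

In this section the norm is $r$-regular and $\alpha=1$.

### 5.1 Queries with bounded derivative sensitivity

Theorem 1 applies directly to the generalized Cauchy mechanism of [13], which is private in the sense of Definition 1. Under the Euclidean norm, each of $k\ge L$ queries may use it with budget $\varepsilon/(100k^{1/4}L^{3/4})$.

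A query with derivative sensitivity at most $1$ everywhere is $1$-Lipschitz. Applying Theorem 1 to Laplace noise of scale $1/\varepsilon_0$ gives the following.

**Corollary 1.** For $k\ge L$, an $(\varepsilon,\delta)$-DP mechanism answers $k$ adaptive $1$-Lipschitz queries, each with expected absolute error $O\big((k^{1/4}L^{3/4}/\varepsilon)^{2/r}\big)$.

This is also a statement about ordinary record-level privacy: take $x$ to be any statistic of sensitivity $1$ in the given norm.

In one case the procedure is explicit. Let the norm be Euclidean, and let each query $f$ be $1$-Lipschitz with an $\varepsilon_0$-Lipschitz gradient. The functions $g_o(y)=-2\ln\cosh(\varepsilon_0(o-f(y))/2)$ are then already admissible. While $|z|\le R$, a round draws logistic noise $W$ of scale $1/\varepsilon_0$, releases $f(x+z)+W$, and updates
$$z\leftarrow z+\eta\,\varepsilon_0\tanh(\varepsilon_0W/2)\,\nabla f(x+z).$$
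This costs one evaluation of the query and one of its gradient.

### 5.2 More queries than entries

**Theorem 3.** Let $X$ have dimension $n$ and an $r$-regular norm, and put $k=\lceil n\log_2(8n+25)+L\rceil$. For every $Q$, there is an $(\varepsilon,\delta)$-DP mechanism for $Q$ adaptive $1$-Lipschitz queries such that, with probability at least $9/10$, all errors are
$$O\Big(\big(k^{1/4}L^{3/4}/\varepsilon\big)^{2/r}\,\ln(Q+k)\Big).$$

*Proof.* First release $\hat x=x+W$, where $W$ has density proportional to $e^{-\varepsilon\|W\|/2}$. This step is $\varepsilon/2$-private. Since $\mathbb Ee^{\varepsilon\|W\|/4}=2^n$, we have $\|W\|\le4(n+3)/\varepsilon$ except with probability $1/20$.

Let the *candidates* be a $1/\varepsilon$-net, of size at most $(8n+25)^n$, of the ball of that radius around $\hat x$. If the ball contains $x$, fix a candidate $x^*$ with $\|x^*-x\|\le1/\varepsilon$.

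*The mechanism.* Use the parameters of Sec. 4.3 for $k$ rounds and budget $(\varepsilon/2,\delta)$. Put
$$u=\ln(60(Q+k)),\qquad\tau=1/\varepsilon+3(u+1)/\varepsilon_0.$$
Given a query $f$, extend it to $Y$ and let $m$ be its median over the candidates. Run one *test* for each sign $\sigma=\pm1$, as described below.

- If neither test fires, answer $m$.
- If a test fires, keep only the candidates with $\sigma(f-m)>0$ and process $f$ again. Halt if no candidate is left.

Each firing removes at least half of the candidates. The firings therefore divide the run into at most $k$ *epochs*.

The function $v$ of a test is obtained by applying Lemma 1, with curvature $\varepsilon_0^2/3$, to $(\varepsilon_0/3)(\sigma(f-m)-\tau)$. Let $v_1,v_2,\dots$ be the functions of the tests in an epoch, and put
$$G_j(y)=\Big(1+\sum_{i\le j}e^{v_i(y)}\Big)^{-1}.$$
Each epoch is one round of the feedback procedure, so its evaluation point $y$ is fixed. If test $j$ is reached, it fires with probability $1-G_j(y)/G_{j-1}(y)=e^{v_j(y)}G_j(y)$.

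*Privacy.* For a deterministic analyst, the history determines the finite list $v_1,\dots,v_N$ of tests that will be run if none fires. The log-probabilities of the outcomes of the epoch are
$$g_j=v_j+\ln G_{j-1}+\ln G_j\quad(j\le N),\qquad g_\bot=\ln G_N.$$

The gradient of $-\ln G_j$ is a weighted average of $0,\nabla v_1,\dots,\nabla v_j$, with weights proportional to $1,e^{v_1},\dots,e^{v_j}$. Fact 1, applied to these weights, shows that $\ln G_j$ has curvature at most $\varepsilon_0^2/3+\varepsilon_0^2/9$. It is also $\varepsilon_0/3$-Lipschitz. Hence the family $(g_o)$ is admissible.

Since $\sum_oe^{g_o}=1$ identically, the score is $\nabla g_o(y)$. It involves only tests that have already been run, so the procedure works online. By Theorem 2 and composition with the first step, the mechanism is $(\varepsilon,\delta)$-DP.

*Accuracy.* Smoothing changes a test function by at most $1/3$. Moving from $x$ to $y$ changes it by at most $1/12$. So $v(y)$ is within $1$ of $(\varepsilon_0/3)(\sigma(f(x)-m)-\tau)$.

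At most $2(Q+k)$ tests are run, and one with $v(y)\le-u$ fires with probability at most $e^{-u}$. In each epoch, the probability of getting past the first test with $v_j(y)\ge u$ is $G_j(y)\le e^{-u}$. So, except with probability $1/20$, neither event ever occurs.

In that case every firing has $\sigma(f(x)-m)>1/\varepsilon$. Hence $x^*$ is never removed, and the mechanism does not halt. Every answer satisfies $|f(x)-m|\le2\tau$, which is the claimed bound. ∎

### 5.3 Queries with filters and DISTINCT

The analyser of [13] replaces filters by sigmoids and does not support `DISTINCT`. If computation is not restricted, such queries reduce to Lipschitz ones.

Let $f:X\to\{1,\dots,V\}$ be arbitrary, and suppose that all Lipschitz queries are answered within $E>0$. For a threshold $v$, ask for the distance from $x$ to $\{f\le v\}$, which is $1$-Lipschitz. If that set is empty or the answer exceeds $E$, then $f(x)>v$. Otherwise some database within $3E$ of $x$ has value at most $v$.

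Binary search with $\lceil\log_2V\rceil$ such queries therefore returns a value $a$ with
$$\min_{\|y-x\|\le3E}f(y)\ \le\ a\ \le\ f(x).$$
For the Euclidean norm and fixed $\varepsilon,\delta$, Theorems 1 and 3 give this guarantee for $Q$ adaptive queries, with probability $9/10$, with $E=\min(n,Q)^{1/4}$ up to factors logarithmic in $n$, $Q$ and $V$.

## 6 How the Norm Limits Composition

**Theorem 4.** There are absolute constants $c,C>0$ with the following property. Let $X=\ell_p^n$ with $1\le p\le2$, let $\delta\le\varepsilon^2/1000$, and let $0<\alpha\le1$. Suppose that $n_0=\min(n,\alpha^2k)\ge CL$, and put
$$\Gamma_0=\frac L\varepsilon\Big(\frac{n_0}L\Big)^{1/(2p)}.$$

(a) There are $k$ fixed $1$-Lipschitz queries on which every $(\varepsilon,\delta)$-DP mechanism has, for some input, expected average absolute error at least $c\,\Gamma_0$.

(b) If $\varepsilon_0\ge C\alpha/\Gamma_0$, there are $k$ fixed $\varepsilon_0$-private mechanisms that have no $\alpha$-faithful, $(\varepsilon,\delta)$-DP wrapper.

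For $p=2$ and $n\ge\alpha^2k$ we have $\Gamma_0=S$. In this range Theorem 1 is optimal up to a constant, jointly in $k,\varepsilon,\delta$ and $\alpha$. Taking $\alpha=1$ shows the same for Corollary 1. For $\ell_r$ with $1<r\le2$, the exponent $1/(2r)$ is optimal in both Theorem 1 and Theorem 3.

*Proof.* Put
$$m=\lceil8L\rceil,\qquad s=\lceil L/(4\varepsilon)\rceil,\qquad N=\lfloor n_0/(4000m)\rfloor,\qquad\Gamma=sN^{1/(2p)}/8.$$
For large $C$ we have $N\ge1$, and $\Gamma$ is at least an absolute constant times $\Gamma_0$.

*The databases.* By the Gilbert–Varshamov bound there is a code $\mathcal C\subseteq\{0,1\}^m$ with distance at least $m/4$ and size at least $e^{m/8}\ge e^L$. Scale $\mathcal C^N$ by $s/m^{1/p}$ and place it in $X$. Changing one of the $N$ blocks moves a point by at most $s$. Two points that differ in $h$ blocks are at distance at least $sh^{1/p}/4$. Call them *far* if $h\ge N/2$.

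Let $x$ be uniform on this set, and let $\hat x$ be computed from an $(\varepsilon,\delta)$-DP output. Compare $x$ with the database in which block $j$ is replaced by a fixed codeword. Group privacy along the segment between them gives
$$\Pr[\hat x_j=x_j]\le e^{s\varepsilon}\Big(\frac1{|\mathcal C|}+\frac\delta\varepsilon\Big)\le\frac1{20}.$$
Here we used $s\varepsilon\le L/4+1$ and $\delta\le\varepsilon^2/1000$. By Markov's inequality,
$$\Pr[\hat x\text{ is not far from }x]\le1/10. \tag{9}$$

*The functions.* Choose independent uniform signs $w_i(j,a)$, for $j\le N$ and $a\in\mathcal C$, and independent uniform phases $U_i\in[0,2\pi]$. For $i\le k$ define
$$\phi_i(x)=\sin\Big(U_i+N^{-1/2}\sum_jw_i(j,x_j)\Big).$$
If $x$ and $x'$ differ in $h$ blocks, then
$$|\phi_i(x)-\phi_i(x')|\le2\min(1,h/\sqrt N)\le2(h/\sqrt N)^{1/p}\le\|x-x'\|/\Gamma.$$
So $\phi_i$ extends to a $1/\Gamma$-Lipschitz function $X\to[-1,1]$.

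For a far pair,
$$\mathbb E(\phi_i(x)-\phi_i(x'))^2=1-\cos(N^{-1/2})^{2h}\ge1-e^{-1/2}>1/3+0.06.$$
By Hoeffding's inequality, the average over $i$ falls below $1/3$ with probability at most $e^{-0.00045k}$. There are at most $4^{mN}$ pairs, and $k\ge4000mN$. We can therefore fix the functions so that
$$\sum_i(\phi_i(x)-\phi_i(x'))^2\ge k/3\qquad\text{for all far pairs.} \tag{10}$$

*(a)* Take the queries $\Gamma\phi_i$. By (10), the answer vectors of far points have average absolute difference at least $\Gamma/6$. Suppose that the expected average error is at most $\Gamma/48$ on every input. Then it is below $\Gamma/12$ with probability at least $3/4$. In that event, the point with the nearest answer vector is not far from $x$. This contradicts (9).

*(b)* If $\alpha>1/28$, add Laplace noise of scale $1/\varepsilon_0$ to the queries of (a). A faithful wrapper has expected error at most $e/\varepsilon_0$, which contradicts (a) for large $C$.

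Otherwise put $b=14\alpha\le1/2$, and let $M_i(x)$ output a sign with mean $b\phi_i(x)$. This mechanism is $(2b/\Gamma)$-private, and hence $\varepsilon_0$-private for large $C$. Under a faithful wrapper, the conditional mean of $o_i$ is within $e^\alpha-1\le2\alpha$ of $b\phi_i(x)$.

Let $\hat x$ minimize $\sum_i(o_i-b\phi_i(\hat x))^2$ over the scaled set $\mathcal C^N$. Fix $x'$ far from $x$, and put $v_i=\phi_i(x')-\phi_i(x)$. The point $x'$ can be chosen only if
$$\sum_i(o_i-b\phi_i(x))\,v_i\ge b\|v\|_2^2/2.$$
By (10), the conditional means contribute at most $2\alpha\sqrt k\,\|v\|_2\le b\|v\|_2^2/4$ to this sum. By Fact 2, the inequality thus has probability at most $\exp(-b^2\|v\|_2^2/32)\le e^{-2\alpha^2k}$.

A union bound shows that $\hat x$ is far from $x$ with probability at most $2^{mN}e^{-2\alpha^2k}<1/2$. This contradicts (9). ∎

For the data owner, the consequence is as follows. Fix $\varepsilon$ and $\delta\le\varepsilon^2/1000$, and tolerate a large expected error $E$ on $1$-Lipschitz queries. In sufficiently high dimension, the $\ell_p$-norm with $1\le p\le2$ supports $\Theta_{\varepsilon,\delta}(E^{2p})$ queries. At $p=1$ this is achieved by advanced composition.

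Since $\ell_1^m$ embeds isometrically in $\ell_\infty^{2^m}$, the quadratic limit also holds for $\ell_\infty$ in sufficiently high dimension. So neither endpoint can be admitted in Definition 3.

## 7 Limitations and Future Work

The smoothing in Lemma 1 is a global optimization problem, and Theorem 3 stores exponentially many candidates. We claim efficiency only for the explicit case in Sec. 5.1. The constants have not been optimized and are too large for direct use.

For $r<2$, our bounds match in the exponent of $k$ but not in their dependence on $\varepsilon$ and $\delta$. The exponent $1/(2r)$ is optimal for the class of $r$-regular norms, but individual norms may do better. In particular, we do not know the optimal exponent for $\ell_q$ with $2<q<\infty$.

## 8 Conclusion

The derivative of a mechanism controls how much noise one answer needs, and it can also be used to limit what many answers reveal together. Under the Euclidean norm, feeding it back into the database gives fourth-root composition for all purely private mechanisms, at the cost of a constant factor in the conditional distribution of each answer. In high dimension this rate is optimal.

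## References

1. S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
2. N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks 7, 1996.
3. A. Chaturvedi, H. L. Nguyen, T. Nguyen. Streaming submodular maximization with differential privacy. ICML 2023.
4. K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS 2013.
5. A. De. Lower bounds in differential privacy. TCC 2012.
6. I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
7. C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
8. V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.
9. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
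10. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
11. P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.
12. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math. 55, 1986.
13. P. Laud, A. Pankova, M. Pettai. Achieving differential privacy using methods from calculus. arXiv, November 2018.
14. Y. Liang, K. Yi. Concentrated geo-privacy. CCS 2023.
15. A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
16. A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
17. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
18. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
19. G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. arXiv:0802.0476, 2008.
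20. A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.
21. T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.
22. J. Ullman. Private multiplicative weights beyond linear queries. arXiv:1407.1571, 2014.

## A Postponed Proofs

### A.1 Proof of Lemma 1

Define
$$\psi(y)=\inf_{h\in H}\Big(\varphi(y+Ah)+\frac K4|h|^2\Big),\qquad g(y)=\sup_{h\in H}\Big(\psi(y+Ah)-\frac K2|h|^2\Big).$$
Since $at-Kt^2/4\le a^2/K$ for all $t$, we have $g\ge\psi\ge\varphi-a^2/K$. Since $\psi(y+Ah)\le\varphi(y)+K|h|^2/4$, we have $g\le\varphi$.

Both functions are $a$-Lipschitz, being extrema of $a$-Lipschitz functions. The extrema may be taken over a countable dense set, which gives measurability.

Replacing $h$ by $h\mp v$ in the definitions and using the parallelogram law, we get
$$\psi(y+Av)+\psi(y-Av)\le2\psi(y)+\tfrac K2|v|^2,$$
$$g(y+Av)+g(y-Av)\ge2g(y)-K|v|^2.$$
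For the opposite bound on $g$, write the variables of the two suprema as $m+b$ and $m-b$. The inequality for $\psi$ gives
$$\begin{aligned}g(y+Av)+g(y-Av)&\le\sup_{m,b}\Big(2\psi(y+Am)+\tfrac K2|v+b|^2-K|m|^2-K|b|^2\Big)\\&\le2g(y)+K|v|^2 .\end{aligned}$$

So the second differences of $h\mapsto g(y+Ah)$ are at most $K|v|^2$ in absolute value. Its mollifications therefore have Hessians of norm at most $K$. Passing to the limit shows that it has a $K$-Lipschitz gradient. ∎

### A.2 Proof of Lemma 2

If $r=2$, the norm comes from an inner product, and we take $Y=H=X$. Assume now that $0<\theta<1$.

Push all scalings to the leaves of the expression tree, and give each leaf its own coordinate. This embeds $X$ isometrically in a space $E$ whose norm is a tree of $\ell_{p_v}$-norms with distinct, unscaled leaves. The dual $E^*$ is the same tree with conjugate exponents.

For an inner node $v$ and a complex number $\zeta$, put
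$$a_v(\zeta)=\frac12+\frac\zeta\theta\Big(\frac1{p_v}-\frac12\Big).$$
Regularity means that $|1/p_v-1/2|\le\theta/2$. Hence $0\le\operatorname{Re}a_v\le1$ on the strip $0\le\operatorname{Re}\zeta\le1$.

Let $u\in E$ be a unit vector, and write $u_v$ for its part below the node $v$. Give the edge from $v$ to its child $c$ the weight $\pi_{vc}=(\|u_c\|/\|u_v\|)^{p_v}$, or $0$ if $u_c=0$. The weights leaving a node sum to at most $1$. For a leaf $j$ with $u_j\ne0$, define
$$u_j(\zeta)=\operatorname{sign}(u_j)\prod_{(v,c)\text{ on the path to }j}\pi_{vc}^{\,a_v(\zeta)},$$
and put $u_j(\zeta)=0$ for the other leaves. For a unit vector $\xi\in E^*$, define $\xi(\zeta)$ in the same way, using the conjugate exponents and the powers $1-a_v(\zeta)$.

These analytic functions have three properties.

1. We have $u(\theta)=u$ and $\xi(\theta)=\xi$, because the products telescope.
2. On $\operatorname{Re}\zeta=0$, both vectors have Euclidean norm at most $1$, because $\operatorname{Re}a_v=1/2$ there.
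3. On the whole strip, $\sum_j|u_j(\zeta)\xi_j(\zeta)|\le1$. This follows by applying $\pi^a\tilde\pi^{1-a}\le a\pi+(1-a)\tilde\pi$ at each node, from the leaves upwards.

The function $F(\zeta)=\lambda^{\zeta-\theta}\sum_ju_j(\zeta)\xi_j(\zeta)$ is thus bounded and analytic on the strip. Let $\omega$ be the harmonic measure of the point $\theta$ on the boundary. Then
$$\langle\xi,u\rangle=F(\theta)=\int F\,d\omega,$$
and $|F|\le\lambda^{1-\theta}$ on the line $\operatorname{Re}\zeta=1$.

Let $H_0$ be the space of $\omega$-square-integrable functions on the line $\operatorname{Re}\zeta=0$, with values in the complex vectors indexed by the leaves. We regard it as a real Hilbert space. Put $\Phi(u)=\lambda^{\zeta-\theta}u(\zeta)$ and $\Psi(\xi)=\overline{\xi(\zeta)}$. Then
$$|\Phi(u)|\le\lambda^{-\theta},\qquad|\Psi(\xi)|\le1,\qquad|\langle\xi,u\rangle-\langle\Psi(\xi),\Phi(u)\rangle|\le\lambda^{1-\theta}.$$

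Embed $X$ isometrically in the bounded functions on the unit sphere of $E^*$, with the supremum norm, by $u\mapsto\langle\cdot,u\rangle$. Define $(Ah)(\xi)=\langle\Psi(\xi),h\rangle$. Then $A$ is a contraction, and $\|u-A\Phi(u)\|\le\lambda^{1-\theta}$ for every unit vector $u$.

Finally, choose a finite $\lambda^{1-\theta}$-net of the unit sphere of $X$. Let $H$ be the span of its image under $\Phi$, and let $Y=X+AH$. These spaces are finite-dimensional. The required splitting holds on the unit sphere by the triangle inequality, and on the unit ball by scaling. ∎
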